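# Size Generalization of Graph Neural Networks: A Dichotomy through Homomorphism

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Neural Networks (GNNs) are often trained on small graphs and applied to large ones. They are also often strengthened with homomorphism counts. We determine, for every finite pattern set, how the second practice affects the first in the worst case. If all patterns are trees, then bounded-degree graphs with $n$ nodes reproduce a network's behaviour on all larger graphs up to an error of $O(1/n)$. If even one pattern contains a cycle, there is a *single fixed network*, on unlabelled graphs of fixed maximum degree, for which this error obeys *no computable rate*. We then treat all linear combinations of homomorphism counts, including subgraph and induced subgraph counts. For these features, a computable bound on the required size of training graphs exists if and only if they add no expressive power to the 1-dimensional Weisfeiler–Leman algorithm. The lower bounds build on the refutation of the Aldous–Lyons conjecture, which we strengthen to a fixed radius and then to the counts of any one cyclic pattern.

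## 1 Introduction

Whether expressive power is paid for in generalization is a basic question about GNNs. Message passing is limited by the 1-dimensional Weisfeiler–Leman algorithm (1-WL) (Xu et al., 2019; Morris et al., 2019). A standard remedy supplies each node with the counts of a set $\mathcal F$ of patterns. Li, Kim and Wang (2024) asked how the choice of $\mathcal F$ affects generalization. They proposed upper bounds, based on the entropy of homomorphism counts, that grow with $\mathcal F$. Upper bounds alone cannot show that a pattern does harm, and these bounds assume that training and test graphs have the same distribution.

In practice, test graphs are often much larger than training graphs. Morris et al. (2024) list the effect of expressivity on generalization and extrapolation to larger graphs among the main challenges of the field (Challenges III.1 and III.4). On bounded-degree graphs, compactness shows that *some* finite training size always suffices for a given accuracy. The question is how large that size must be.

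In this work, we show that the answer depends on one property of $\mathcal F$: whether some pattern contains a cycle. Without cycles, the size is linear in the inverse accuracy. With a cycle, it has no computable bound. The results cover:

- **1-WL GNNs** (Xu et al., 2019; Morris et al., 2019);
- **homomorphism-injected GNNs** (Barceló et al., 2021);
- **GNNs with subgraph or induced subgraph counts as node features** (Bouritsas et al., 2023).

We make three contributions.

- We prove a dichotomy for graph classification. Tree patterns give the optimal rate $O(1/n)$ (Theorem 4.2). Every other pattern set admits one fixed encoder with no computable rate (Theorem 4.3).
- We prove that for node classification the failure can be total. An error of at most 1% on every graph up to any computably prescribed size is compatible with an error of 100% on a larger graph (Theorem 4.4).
- We deduce an exact trade-off. Counting features admit a computable size guarantee precisely when they do not go beyond 1-WL (Corollary 5.1).

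## 2 Related Work

**Generalization in GNNs.** Morris et al. (2023) relate VC dimension to 1-WL. Li, Kim and Wang (2024) and Li et al. (2025) give margin bounds for networks with homomorphism counts. These works bound the *number* of training graphs, whereas we study their *size*.

**Size Generalization.** Yehudai et al. (2021) show that GNNs can fail when local structure differs between small and large graphs. Transferability results assume a common limit object for training and test graphs (Ruiz et al., 2020; Le and Jegelka, 2023). Wittig et al. (2026) give conditions under which finitely many small graphs guarantee generalization to all sizes. We know of no earlier classification of pattern sets by the training size they require.

**Sparse Graph Limits.** Alon observed that the neighbourhood statistics of any bounded-degree graph are approximated by those of a graph of bounded size (see Lovász, 2012, Chapter 19). Fichtenberger et al. (2015) gave explicit bounds for high girth. Our upper bound is the easy half of the dichotomy. It adapts their idea of matching edge types, which also appears in Bordenave and Caputo (2015).

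Exact inequalities between graph statistics are undecidable in several settings (Hatami and Norin, 2011; Csóka, 2012; Chen, 2026), but this does not rule out computable approximation. Inapproximability was proved by Bowen, Chapman, Lubotzky and Vidick (2024) and Bowen, Chapman and Vidick (2025), building on Ji et al. (2020). Their theorem is our one deep input. It is known to imply that Alon's bound is not computable, an observation that we attribute from memory to Lyons, Terlov and Vidnyánszky (2025). In that theorem the local test grows with the instance and sees entire neighbourhoods. In Theorem 4.3 the degree, radius and network are fixed, and cycles are seen only through the count of one arbitrary cyclic pattern.

**Homomorphism and Subgraph GNNs.** Tree counts characterize 1-WL (Dvořák, 2010; Dell et al., 2018). Lanzinger and Barceló (2024) determine the WL dimension of linear combinations of homomorphism counts. Our use of graph products to isolate one term of such a combination is inspired by Curticapean et al. (2017).

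## 3 Preliminaries

### 3.1 Homomorphism Counts and Motif Features

Graphs are finite, nonempty, simple and unlabelled. We write $\mathcal G_\Delta$ for the graphs of maximum degree at most $\Delta$. A *pattern* is a connected rooted graph $F$. The number of homomorphisms $F\to G$ that send the root to $v$ is $\hom(F,G,v)$.

**Definition 3.1 (Motif Feature).** A *motif feature* is a finite sum
$$\xi(G,v)=\sum_F c_F\hom(F,G,v)$$
over pairwise non-isomorphic patterns, with nonzero rational coefficients. These patterns form its *support*. The feature is *cyclic* if some pattern in its support contains a cycle. A cyclic feature is *one-signed* if all such patterns have coefficients of the same sign.

The homomorphism count of a pattern with a cycle is one-signed. By Möbius inversion, rooted subgraph counts and induced subgraph counts are motif features. The support of the subgraph count of $F$ is its *spasm*, the set of its loop-free quotients (Lovász, 2012; Curticapean et al., 2017).

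### 3.2 $\Xi$-MPNN as a Common Framework

Let $\Xi$ be a finite set of motif features. An $L$-layer *$\Xi$-MPNN* computes
$$h_v^{(0)}=(\xi(G,v))_{\xi\in\Xi},\qquad h_v^{(l+1)}=f^{(l)}_{\rm upd}\Big(h_v^{(l)},f^{(l)}_{\rm agg}\{\!\{h_u^{(l)}:u\in N(v)\}\!\}\Big).$$
Its output $\phi(G,v)\in[0,1]^d$ is a function of $h_v^{(L)}$. When $\Xi$ consists of the homomorphism counts of a pattern set $\mathcal F$, this is the $\mathcal F$-MPNN of Barceló et al. (2021).

The associated *colours* are
$$\chi_0(G,v)=h_v^{(0)},\qquad \chi_{l+1}(G,v)=\big(\chi_l(G,v),\{\!\{\chi_l(G,u):u\in N(v)\}\!\}\big).$$
For $\Xi=\varnothing$ we write $\mathrm{wl}_l$. The colour $\chi_l$ always determines $\mathrm{wl}_l$.

Every network output is a function of $\chi_L$. Conversely, only finitely many colours occur on $\mathcal G_\Delta$. Every rational-valued function of $\chi_L$ is therefore computed on $\mathcal G_\Delta$ by a network with sum aggregation and ReLU perceptrons, which keeps a one-hot code of $\chi_l$ at layer $l$. We specify networks by such functions.

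## 4 Size Generalization through Homomorphism

**Analysis Setup.** A graph classifier is a composition $f\circ\phi$. The *encoder* $\phi(G)$ is the mean of $\phi(G,v)$ over the nodes of $G$, and the sign of the score $f:[0,1]^d\to\mathbb R$ is the prediction. Lipschitz constants refer to the maximum norm.

**Definition 4.1 (Size Gap).** The *size gap* of an encoder $\phi$ on $\mathcal G_\Delta$ is
$$\operatorname{gap}_\phi(n)=\sup_{G\in\mathcal G_\Delta}\ \min_{G'\in\mathcal G_\Delta,\ |V_{G'}|\le n}\|\phi(G)-\phi(G')\|_\infty .$$

If two 1-Lipschitz scores agree within $\alpha$ on all graphs with at most $n$ nodes, they agree within $\alpha+2\operatorname{gap}_\phi(n)$ on all graphs. A teacher and a student with different encoders are covered by concatenating the encoders. Since $[0,1]^d$ is totally bounded, $\operatorname{gap}_\phi(n)\to0$ for every $\phi$.

### 4.1 Graph-level Dichotomy

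**Theorem 4.2 (Tree Patterns).** *Suppose that every pattern in the supports of $\Xi$ is a tree of depth at most $t$. Let $L\ge1$, and let $k$ be the number of colours $\mathrm{wl}_{L+t}$ on $\mathcal G_\Delta$. Every $L$-layer $\Xi$-MPNN encoder satisfies*
$$\operatorname{gap}_\phi(n)\le \frac{6k(\Delta+1)^{L+t+2}}{n}.$$
*For $\Delta\ge1$, some one-layer encoder has $\operatorname{gap}_\phi(n)\ge 1/(2n)$.*

**Theorem 4.3 (Cyclic Patterns).** *Suppose that $\Xi$ contains a one-signed feature, such as the homomorphism count of any pattern with a cycle. Then there are $\Delta$ and one $\Xi$-MPNN encoder $\phi:\mathcal G_\Delta\to[0,1]^4$ with the following property. For every computable $g:\mathbb N\to\mathbb N$, there are an integer $k\geq 1$, a 1-Lipschitz affine score $f$ and a graph $G^*\in\mathcal G_\Delta$ such that*

1. *$f(\phi(G))\ge 1/k$ for every $G\in\mathcal G_\Delta$ with at most $g(k)$ nodes;*
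2. *$f(\phi(G^*))\le -1/k$.*

*In particular, $\operatorname{gap}_\phi(n)$ is not bounded by any computable rational sequence that tends to zero.*

For $\mathcal F$-MPNNs, exactly one of the two theorems applies to each $\mathcal F$.

### 4.2 Extending to Node-level Generalization

If the network may vary, the failure occurs at constant accuracy and needs no sign condition. Let the true label of every node be $0$. The error of a node classifier on $G$ is then the fraction of nodes at which it outputs $1$.

**Theorem 4.4 (Node Classification).** *Suppose that $\Xi$ contains a cyclic feature. For every $\delta>0$ and every computable $g:\mathbb N^2\to\mathbb N$, there are $\Delta$, $L$ and an $L$-layer $\Xi$-MPNN node classifier whose error is*

1. *at most $\delta$ on every graph in $\mathcal G_\Delta$ with at most $g(\Delta,L)$ nodes;*
2. *equal to $1$ on some graph in $\mathcal G_\Delta$.*

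*If the feature is one-signed, $\Delta$ can be chosen to depend on $\Xi$ alone.*

The proofs are in Appendix B and rest on two constructions. The first replaces the infinite family of tests of Bowen et al. by one fixed local rule, in which the instance is specified by two densities. The second shows that one cyclic feature lets message passing verify any local rule. There, 1-WL colours force the input graph to be locally a cover of the intended graph. The feature then detects whether the relevant cycles close in this cover.

## 5 Implications

### 5.1 Implication for Expressivity

**Corollary 5.1.** *For a finite set $\Xi$ of motif features, the following are equivalent.*

1. *$\Xi$-MPNNs distinguish no two rooted graphs that 1-WL fails to distinguish.*
2. *No feature in $\Xi$ is cyclic.*
3. *There is a computable $g$ with the following property. If two $L$-layer $\Xi$-MPNN node classifiers disagree on at most $1/4$ of the nodes of each graph in $\mathcal G_\Delta$ with at most $g(\Delta,L)$ nodes, then they disagree on at most $1/2$ of the nodes of each graph in $\mathcal G_\Delta$.*

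The lower bounds also pass to any architecture that can simulate these networks. This includes every higher-order or subgraph GNN that can count triangles at nodes and then pass messages.

### 5.2 Implication for the Choice of Patterns

| Injected counts | Patterns that retain a computable size guarantee |
|---|---|
| Homomorphisms | Trees |
| Subgraphs | Stars |
| Induced subgraphs | Patterns with at most two nodes |

For the second row, quotients of stars are stars. Every other tree has a three-edge path, and merging its ends creates a triangle. For the third row, the support of an induced count contains the clique on the same nodes.

Thus the paths $P_2,\dots,P_5$ used by Li, Kim and Wang (2024) have rate $O(1/n)$ as homomorphism counts and no computable rate as subgraph counts. Theorem 4.3 applies to the latter because the triangle is the only cyclic quotient of the three-edge path.

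### 5.3 Implication for Margin Bounds

In Theorem 4.3, consider the two teachers $1$ and $f\circ\phi$. They give the same label, with margin $1/k$, to every graph with at most $g(k)$ nodes. They give opposite labels, with the same margin, to $G^*$. Any learner that sees labels only on these small graphs errs on $G^*$ with probability at least $1/2$ for one of the teachers, however many samples and however much computation it uses.

In contrast, affine classifiers on this encoder have VC dimension at most $5$, so they generalize at the usual rate within a fixed distribution. No quantity computable from the encoder and the margin can supply the missing size guarantee.

### 5.4 Implication for Sparse Graph Limits

The node outputs in Theorem 4.3 depend on balls of a fixed radius $R$. Hence *there are fixed $\Delta$ and $R$ for which the size needed to approximate the distribution of $R$-balls on $\mathcal G_\Delta$, within total variation $1/k$, has no computable bound in $k$.* To our knowledge, this fixed-radius statement is new.

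## 6 Conclusion

For homomorphism-injected GNNs, the worst-case rate of size generalization is $O(1/n)$ when all patterns are trees and admits no computable bound otherwise. For general motif features, any gain over 1-WL removes all computable guarantees. Guarantees for such models must therefore restrict the graphs or the networks. Our constructions use large degrees and depths, and we make no claim about typical datasets. We leave open whether the sign condition in Theorem 4.3 can be dropped, as it is in Theorem 4.4.

## References

- Barceló, P., Geerts, F., Reutter, J., Ryschkov, M. Graph neural networks with local graph parameters. NeurIPS, 2021.
- Bordenave, C., Caputo, P. Large deviations of empirical neighborhood distribution in sparse random graphs. *Probab. Theory Related Fields*, 2015.
- Bouritsas, G., Frasca, F., Zafeiriou, S., Bronstein, M. Improving graph neural network expressivity via subgraph isomorphism counting. *IEEE TPAMI*, 2023.
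- Bowen, L., Chapman, M., Lubotzky, A., Vidick, T. The Aldous–Lyons conjecture I: Subgroup tests. arXiv:2408.00110, 2024.
- Bowen, L., Chapman, M., Vidick, T. The Aldous–Lyons conjecture II: Undecidability. arXiv:2501.00173, 2025.
- Chen, R. Undecidability of bag query containment and unconditional linear information inequalities. arXiv:2612.24918, 2026.
- Csóka, E. An undecidability result on limits of sparse graphs. *Electron. J. Combin.*, 2012.
- Curticapean, R., Dell, H., Marx, D. Homomorphisms are a good basis for counting small subgraphs. STOC, 2017.
- Dell, H., Grohe, M., Rattan, G. Lovász meets Weisfeiler and Leman. ICALP, 2018.
- Dvořák, Z. On recognizing graphs by numbers of homomorphisms. *J. Graph Theory*, 2010.
- Fichtenberger, H., Peng, P., Sohler, C. On constant-size graphs that preserve the local structure of high-girth graphs. RANDOM, 2015.
- Hatami, H., Norin, S. Undecidability of linear inequalities in graph homomorphism densities. *J. Amer. Math. Soc.*, 2011.
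- Ji, Z., Natarajan, A., Vidick, T., Wright, J., Yuen, H. MIP\* = RE. arXiv:2001.04383, 2020.
- Lanzinger, M., Barceló, P. On the power of the Weisfeiler–Leman test for graph motif parameters. ICLR, 2024.
- Le, T., Jegelka, S. Limits, approximation and size transferability for GNNs on sparse graphs via graphops. NeurIPS, 2023.
- Li, S., Geerts, F., Kim, D., Wang, Q. Towards bridging generalization and expressivity of graph neural networks. ICLR, 2025.
- Li, S., Kim, D., Wang, Q. Generalization of graph neural networks through the lens of homomorphism. arXiv:2403.06079, 2024.
- Lovász, L. *Large Networks and Graph Limits*. AMS, 2012.
- Lyons, C., Terlov, G., Vidnyánszky, Z. Preprint on the regularity lemma for bounded-degree graphs, 2025.
- Morris, C., et al. Weisfeiler and Leman go neural. AAAI, 2019.
- Morris, C., Geerts, F., Tönshoff, J., Grohe, M. WL meet VC. ICML, 2023.
- Morris, C., et al. Future directions in the theory of graph machine learning. arXiv:2402.02287, 2024.
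- Ruiz, L., Chamon, L., Ribeiro, A. Graphon neural networks and the transferability of graph neural networks. NeurIPS, 2020.
- Wittig, S., et al. Which algorithms can graph neural networks learn? arXiv:2602.13106, 2026.
- Xu, K., Hu, W., Leskovec, J., Jegelka, S. How powerful are graph neural networks? ICLR, 2019.
- Yehudai, G., Fetaya, E., Meirom, E., Chechik, G., Maron, H. From local structures to size generalization in graph neural networks. ICML, 2021.

## A Notations

| Symbol | Meaning |
|---|---|
| $\mathcal G_\Delta$ | graphs of maximum degree at most $\Delta$ |
| $\chi_l$, $\mathrm{wl}_l$ | depth-$l$ colours with and without the features $\Xi$ |
| $J\times J'$ | product graph, with adjacency required in both coordinates |
| $\hom(F,D)$ | number of root-preserving homomorphisms to a rooted graph $D$ |
| $W_r$ | words of length at most $r$ in the generators and their inverses |
| $\operatorname{viol}(X)$ | fraction of the points of $X$ that violate a given rule |
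| $M$ | a Turing machine, identified with a positive integer code |

## B Missing Proofs

We first state the external theorem that we use. We then prove the upper bound, give the two constructions, and deduce the lower bounds.

### B.1 Local Rules

Fix finite sets $S$ of generators and $A$ of labels. A *structure* is a nonempty finite set $X$ of *points*, with a permutation $x\mapsto xs$ for each $s\in S$ and a label at each point. The distance from $x$ to $y$ is the least length of a word $w$ with $xw=y$.

The *$r$-view* of $x$ lists the labels of the points $xw$ for $w\in W_r$, and which of these points coincide. A *rule* consists of $S$, $A$, a radius $r\ge1$ and a set of allowed $r$-views. A point *obeys* the rule if its view is allowed. We repeatedly use the fact that a partial injection of a finite set extends to a permutation.

**Theorem B.1 (Bowen, Chapman, Lubotzky and Vidick, 2024; Bowen, Chapman and Vidick, 2025).** *There is an algorithm that maps a Turing machine $M$ to a rule $\mathcal T_M$ without labels such that:*

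1. *if $M$ halts, some structure has $\operatorname{viol}(X)=0$;*
2. *otherwise, $\inf_X\operatorname{viol}(X)>0$.*

In those papers, a *subgroup test* is a distribution on finitely many challenges, each depending on which words from a finite list fix a point. Main Theorem II of the first paper, combined with $\mathsf{TailoredMIP}^*=\mathsf{RE}$ from the second, produces a test from $M$. This test has a perfect finite action if $M$ halts, and has sofic value below $1$ otherwise. The rule $\mathcal T_M$ allows a view when it passes every challenge of positive probability.

### B.2 Tree Patterns

*Proof of Theorem 4.2.* Put $\ell=L+t$, and assume $\Delta\geq1$. By induction on depth, the rooted count of a tree of depth at most $t$ is a function of $\mathrm{wl}_t$. Hence $\phi(G,v)$ is a function of $\mathrm{wl}_\ell(G,v)$.

Let $p_c$ be the frequency of colour $c$ in $G$. Round each $np_c$ up or down so that the resulting integers $n_c$ sum to $n$, and create $n_c$ nodes of *intended colour* $c$. The colour $c$ specifies the node's own colour $\alpha$ at depth $\ell-1$, and the multiset of its neighbours' colours $\alpha'$ at that depth. Give the node one half-edge of type $(\alpha,\alpha')$ for each member of this multiset.

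In $G$, the types $(\alpha,\alpha')$ and $(\alpha',\alpha)$ occur equally often. After rounding, the total imbalance is therefore at most $\Delta k$. Join half-edges of opposite types for as long as this is possible without loops or parallel edges. Call the resulting graph $G'$.

If a half-edge at $v$ remains free, all free half-edges of the opposite type lie at $v$ or its neighbours. There are at most $\Delta(\Delta+1)$ of them. At most $\Delta k$ types occur, so the number of free half-edges is at most
$$\Delta k+2\Delta(\Delta+1)\Delta k\le5\Delta^3k.$$

By induction on $j\le\ell$, a node with no free half-edge within distance $j-1$ has the depth-$j$ colour prescribed by its intended colour. So at most $5\Delta^3k(\Delta+1)^{\ell-1}$ nodes have the wrong colour. Adding the rounding error $k/n$ gives the bound.

For the lower bound, let $\phi$ be the fraction of isolated nodes. This equals $1/(2n)$ on a matching with $4n-2$ nodes together with two isolated nodes. On graphs with at most $n$ nodes it is either $0$ or at least $1/n$. ∎

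### B.3 A Universal Rule

**Lemma B.2.** *There are a rule $\mathcal U$, whose labels include bits $\mathrm{col}$ and $\mathrm{row}$, and a computable map $M\mapsto m_M$ with the following properties. Let $\theta(Z)$ be the pair formed by the densities of $\{\mathrm{col}=1\}$ and $\{\mathrm{col}=\mathrm{row}=1\}$ in a structure $Z$. Write $m=m_M$.*

1. *If $M$ halts, some structure has $\operatorname{viol}(Z)=0$ and $\theta(Z)=(1/m,1/m^2)$.*
2. *If some sequence of structures has $\operatorname{viol}(Z_\nu)\to0$ and $\theta(Z_\nu)\to(1/m,1/m^2)$, then $M$ halts.*

*Proof.* We use the standard encoding of computations by tableaux. Isolating an integer on a convex curve of densities is in the spirit of Hatami and Norin (2011).

**Two machines.** Both machines are deterministic and have one multi-track tape, with cells $0,1,2,\dots$.

The *checker* also has a register holding a word $w$ in letters $s_0,s_1,\dots$, initially empty. In a step at cell $i$ it appends $s_i^{\varepsilon}$, where its state determines $\varepsilon\in\{-1,0,1\}$. It runs relative to a point $x$ of a structure, and its transition may depend on whether $xw=x$.

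On input $1^M$, the checker computes $\mathcal T_M$, with generators $s_0,\dots,s_{k-1}$ and radius $r$. It tests all words $w'w''^{-1}$ with $w',w''\in W_r$ in a fixed order, appending the inverse after each test. The answers are stored on a track that does not influence its moves until all tests are over. It then accepts if the view is allowed, rejects otherwise, and idles. Thus the register word $w_j$ at time $j$ does not depend on $x$, and the running time has a bound computable from $M$.

The *clock* starts on a blank tape. For $M=1,2,\dots$ it extends its output track to $1^M$, and then waits for longer than $M$, $k$ and the checker's time bound. Let $m_M-1$ be the time at which this wait ends.

**The rule.** The generators are $\mathsf h,\mathsf v,\mathsf p,\mathsf q$. A label consists of three *marks* $\mathrm{col},\mathrm{row},\mathrm{diag}\in\{0,1\}$, a bit $\mathrm{side}$, an input bit, and a tableau symbol for each machine. A point $z$ obeys $\mathcal U$ if the following hold.

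- **(U1)** $z\mathsf{hv}=z\mathsf{vh}$, $\ z\mathsf{ph}=z\mathsf{hp}$ and $z\mathsf{qv}=z\mathsf{vq}$.
- **(U2)** $\mathrm{col}(z\mathsf v)=\mathrm{col}(z)$, $\ \mathrm{row}(z\mathsf h)=\mathrm{row}(z)$ and $\mathrm{diag}(z\mathsf{hv})=\mathrm{diag}(z)$. The points $z$ and $z\mathsf q$ have the same marks.
- **(U3)** If two marks equal $1$ at $z$, so does the third. Also $\mathrm{side}(z\mathsf h)=\mathrm{side}(z)+\mathrm{col}(z)-\mathrm{diag}(z)$ as integers.
- **(U4)** The input bits at $z$ and $z\mathsf v$ agree. If $\mathrm{row}(z\mathsf v)=1$, they equal the clock's output bit at $z$.
- **(U5)** If $\mathrm{row}(z)=1$, then $z\mathsf p=z$ and both tableau symbols are initial. That is, the clock's cell is blank, the checker's cell holds the input bit, and the heads are present, in their initial states, exactly when $\mathrm{col}(z)=1$.
- **(U6)** If $\mathrm{row}(z\mathsf v)=0$, the symbols at $z\mathsf v$ follow from those at $z\mathsf h^{-1},z,z\mathsf h$ by one step of each machine. Here $\mathrm{col}$ marks the left end of a tape, and a checker head at $z'$ receives the answer to whether $z'\mathsf p=z'$. In addition, no label carries the rejecting state.
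- **(U7)** If $\mathrm{row}(z\mathsf v)=0$ and the checker's head is at $z$ with exponent $\varepsilon$, then $z\mathsf{vp}=z\mathsf{pq}^{\varepsilon}\mathsf v$.

These conditions have a fixed radius and do not depend on $M$.

**Part 1.** Let $X$ obey $\mathcal T_M$ everywhere, and let $s_i$ act trivially for $i\ge k$. Put $Z=X\times\{0,\dots,m-1\}^2$. Let $\mathsf h$ and $\mathsf v$ increase the two coordinates modulo $m$, and set
$$(x,i,j)\mathsf q=(xs_i,i,j),\qquad (x,i,j)\mathsf p=(xw_j,i,j).$$
The map $\mathsf p$ is a permutation because $w_j$ does not depend on $x$. Let $\mathrm{col},\mathrm{row},\mathrm{diag},\mathrm{side}$ indicate $i=0$, $j=0$, $i=j$ and $0<i\le j$, respectively. On the square over $x$, write the input $1^M$, the run of the clock and the run of the checker relative to $x$. All conditions hold, and the densities are as stated.

**Part 2: the grid.** For $z\in Z_\nu$, consider the array of the bits $\mathrm{col},\mathrm{row},\mathrm{diag},\mathrm{side}$ at the points $z\mathsf h^i\mathsf v^j$, for $(i,j)\in\mathbb Z^2$. For uniform $z$, the law of this array converges weakly along a subsequence. The limit is translation invariant by (U1). It is supported on arrays that satisfy the grid conditions in (U2) and (U3).

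In such an array, the three marks indicate $i\in I$, $j\in J$ and $i-j\in E$ for some $I,J,E\subseteq\mathbb Z$. Suppose that $|I|\ge2$. Then $E\ne\varnothing$, since otherwise $\mathrm{side}$ would reach $2$. By (U3), also $J\ne\varnothing$. Translate so that $0\in I\cap J$, which gives $0\in E$. Applying (U3) at $(i,0)$ and at $(i,i)$ gives $I=E=J$. Applying it at $(i,j)$ shows that this set is closed under subtraction. So the marks form a square grid of some period $m'\ge1$.

Put $\tau=1/m'$ in this case, and $\tau=0$ if $|I|\le1$. Over large boxes, the two densities of the array tend to $\tau$ and $\tau^2$. Invariance and bounded convergence give $\mathbb E\tau=1/m$ and $\mathbb E\tau^2=1/m^2$. Hence $\tau=1/m$ almost surely.

Call $z$ *regular* if it obeys $\mathcal U$ and its marks on $[-m,m]^2$ form a translate of the grid of period $m$. A regular point has coordinates in $(\mathbb Z/m)^2$. Call $z$ *deep* if all points within distance $R$ of it are regular. Here $R$ depends only on $M$ and is large enough to cover the finitely many words used below. All but $o(|Z_\nu|)$ points are deep.

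**Part 2: the computation.** At deep points, $\mathsf h$ and $\mathsf v$ increase the coordinates. The map $\mathsf q$ preserves them, because they can be read from the marks along $z,z\mathsf v,\dots,z\mathsf v^{m-1}$, and $\mathsf q$ preserves marks and commutes with $\mathsf v$.

Let $O=\{\mathrm{col}=\mathrm{row}=1\}$, and define $s_i=\mathsf h^i\mathsf q\mathsf h^{-i}$. Each $s_i$ maps deep points of $O$ into $O$.

Fix a deep $x\in O$. The square $x\mathsf h^i\mathsf v^j$, $0\le i,j<m$, carries the true run of the clock, so its input is $1^M$. We claim that row $j$ carries the checker's configuration at time $j$ relative to $x$, and that
$$x\mathsf h^i\mathsf v^j\mathsf p=xw_j\mathsf h^i\mathsf v^j\qquad(0\le i<m).\tag{1}$$

For $j=0$ this is (U5). Given (1), a point of row $j$ is fixed by $\mathsf p$ exactly when $xw_j=x$. So (U6) gives the correct next configuration. If the head is at cell $i$, then (U7) and (U1) give
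$$x\mathsf h^i\mathsf v^{j+1}\mathsf p=xw_j\mathsf h^i\mathsf v^j\mathsf q^\varepsilon\mathsf v=xw_js_i^\varepsilon\mathsf h^i\mathsf v^{j+1}.$$
Since $\mathsf h$ commutes with $\mathsf p$ and $\mathsf v$, equation (1) follows on all of row $j+1$.

The checker finishes within the square and does not reject. Therefore $x$ obeys $\mathcal T_M$ for the permutations $s_i$. Restrict each $s_i$ to the points of $O$ that it maps into $O$, and extend it to a permutation of $O$. This changes $o(|Z_\nu|)$ values, while $|O|/|Z_\nu|\to1/m^2$. The resulting structures violate $\mathcal T_M$ at a vanishing fraction of points. By Theorem B.1, $M$ halts. ∎

### B.4 Verifying a Rule with One Cyclic Feature

**Lemma B.3.** *Every nonempty finite set $\mathcal S$ of pairwise non-isomorphic patterns has a member $F_0$ with the following property. Given a rational $\epsilon>0$, one can compute a connected rooted graph $D$ with $\hom(F_0,D)>0$ and $\hom(F,D)\le\epsilon\hom(F_0,D)$ for all $F\in\mathcal S\setminus\{F_0\}$.*

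*Proof.* Two non-isomorphic patterns have different counts into some rooted graph $J$. Otherwise, Möbius inversion over the rooted subgraphs of $J$ would give them equal numbers of homomorphisms onto the nodes and edges of every $J$. Each would then map onto the other, so they would be isomorphic.

Start with a clique $D_0$ on which all counts are positive. If several patterns maximize $\hom(F,D_0)$, choose $J$ separating two of them and replace $D_0$ by $D_0^N\times J$. Counts multiply under products. So for large $N$ the maximum stays positive and the set of maximizers strictly shrinks. Eventually there is a unique maximizer $F_0$. Take $D$ to be the root's component in a high power of the final $D_0$. ∎

**Lemma B.4.** *Let $\Xi$ contain a cyclic feature $\xi$. Given a rule and a rational $\eta>0$, one can compute integers $\Delta,L,\kappa,C$ and a set of colours $\chi_L$ with the following properties. Call a node good if its colour is in this set, and bad otherwise.*

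1. *Every structure $X$ has an encoding $G\in\mathcal G_\Delta$ with $\kappa|X|$ nodes. If $\operatorname{viol}(X)=0$, all these nodes are good.*
2. *Every $H\in\mathcal G_\Delta$ with a fraction $b\le1/(2C)$ of bad nodes yields a structure $X_H$ with $\operatorname{viol}(X_H)\le\eta+2C^2b$.*
3. *If $\xi$ is one-signed, one can take $\eta=0$. The points of $X_H$ are then nodes of $H$, and the colour of a node determines whether it is a point and what its label is. In an encoding of $X$, these points correspond bijectively to those of $X$, with the same labels.*

*Proof.* Let $r$ be the radius of the rule. Choose $\rho$ so that all patterns in the supports of $\Xi$ have at most $\rho-2$ nodes. Write $\xi=\sum_Fc_F\hom(F,\cdot,\cdot)$, and let $\mathcal S$ be the set of patterns in its support that contain a cycle.

If $\xi$ is one-signed, take any $F_0\in\mathcal S$ and put $D=F_0$. Otherwise, use Lemma B.3 to choose $F_0$ and $D$ with
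$$(|W_{2r}|+3)^\rho\sum_{F\in\mathcal S\setminus\{F_0\}}|c_F|\hom(F,D)\le\eta\,|c_{F_0}|\hom(F_0,D).\tag{2}$$
Let $d_0$ be the root of $D$.

**Step 1: the encoding.** Assign identifiers $\mathrm{id}(x)\in\{1,\dots,|W_{4r\rho}|\}$ so that distinct points within distance $4r\rho$ have different identifiers. Any partial assignment of this kind extends greedily. The *record* of $x$ is
$$\beta(x)=\big(\mathrm{id}(x),\ (\mathrm{id}(xs))_{s\in S},\ \text{the $r$-view of }x\big).$$

The *base nodes* are the pairs $(x,d)\in X\times V_D$. Join $(x,d)$ to $(x',d')$ when $dd'\in E_D$ and $x,x'$ are at distance at most $2r$, allowing $x=x'$. The *tag* of $(x,d)$ is $(\beta(x),d)$.

Number all possible tags $1,\dots,K-1$. To a base node with tag number $j$, attach three pendant paths of lengths $j$, $K$ and $2K-j$. We call the resulting graph $G$ an *encoding* of $X$. A base node $(x,d)$ and its paths lie *over* $x$. We may take $\Delta=|W_{2r}||V_D|+3$ and $\kappa=(3K+1)|V_D|$.

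The base nodes are exactly the nodes of degree at least $3$. Put $L_0=4K$. In any encoding, the colour $\mathrm{wl}_{L_0}$ of a node therefore determines the tag of its base node, which pendant path it lies on, and its depth on that path. By the choice of identifiers,
$$\mathrm{wl}_{L_0}\text{ is injective on each ball of radius }\rho\text{ in an encoding.}\tag{3}$$
In an arbitrary graph, we give a node the tag $(\beta,d)$ if it has the same colour $\mathrm{wl}_{L_0}$ as a base node with that tag in some encoding.

Put $L=L_0+\rho$. A colour $\chi_L$ is *good* if it occurs, in an encoding of some structure, at a node over a point that obeys the rule. This proves part 1.

The good colours are computable. A colour over $x$ depends only on the ball of radius $R=2r(L+\rho+1)$ about $x$, with its labels and identifiers. Cut $X$ down to the ball of radius $R+4r\rho$ and complete the partial permutations. New arcs join only points on the outer sphere, so the identifiers on the inner ball remain legal and extend greedily. Thus every good colour arises from a structure with at most $|W_{R+4r\rho}|$ points.

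**Step 2: good nodes have local covering maps.** Let $w$ be a good node of $H$, with $\chi_L(H,w)=\chi_L(G,v)$ as in the definition. By induction on $j\le\rho$, every $w'$ at distance $j$ from $w$ has the same colour $\chi_{L-j}$ as some node $\pi(w')$ within distance $j$ of $v$. By (3), $\pi(w')$ is the only node in the $\rho$-ball of $v$ with the same colour $\mathrm{wl}_{L_0}$ as $w'$.

If $j<\rho$, then $w'$ and $\pi(w')$ have the same colour $\chi_{L_0+1}$. So $\pi$ maps $N(w')$ bijectively onto $N(\pi(w'))$. We call $\pi$ a *chart* at $w$, and fix one for each good node. A chart preserves tags, and every walk of length at most $\rho$ from $v$ has a unique lift starting at $w$.

For $F$ in the support of $\xi$, composition with $\pi$ therefore injects the rooted homomorphisms $F\to(H,w)$ into the rooted homomorphisms $F\to(G,v)$. Let $\operatorname{miss}(F)\ge0$ count those that do not lift. It is zero for trees. Since $\xi(H,w)=\xi(G,v)$,
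$$\sum_{F\in\mathcal S}c_F\operatorname{miss}(F)=0.\tag{4}$$

Call $w$ an *anchor* if it is good and has a tag $(\beta,d_0)$. Then $v=(x,d_0)$ for a point $x$ that obeys the rule. We claim that at every anchor
$$\operatorname{miss}(F_0)\le\eta\hom(F_0,D).\tag{5}$$
In the one-signed case, (4) gives this with $\eta=0$. Otherwise, map $G$ to $D$ by projecting the base nodes and folding each pendant path onto an edge. Each node has at most $|W_{2r}|+3$ neighbours with any given image. Hence
$$\operatorname{miss}(F)\le\hom(F,G,v)\le(|W_{2r}|+3)^\rho\hom(F,D),$$
and (5) follows from (2) and (4).

**Step 3: decoding.** Choose a cycle $a_0a_1a_2\cdots$ of $F_0$ with $a_0$ as close to the root as possible. Neither $a_1$ nor $a_2$ is the root. Going around the cycle in its two directions gives a path $P_1$ from the root to $a_1$ that avoids $a_2$, and a path $P_2$ from the root to $a_2$ that avoids $a_1$.

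Fix a rooted homomorphism $\psi:F_0\to D$, and put $d_i=\psi(a_i)$ for $i=1,2$. Let $X_\psi$ be the set of nodes of $H$ with a tag $(\beta,d_1)$. Label each of them by the label that $\beta$ records for its own point.

For $s\in S$, an *$s$-walk* is a walk $y,y',y''$ with tags $(\beta,d_1),(\beta,d_2),(\beta'',d_1)$, where the identifier in $\beta''$ is the one that $\beta$ lists for $s$. In an encoding, the $s$-walks are exactly
$$(x,d_1),\ (x,d_2),\ (xs,d_1)\qquad(x\in X).\tag{6}$$
In $H$, set $ys=y''$ if there is an $s$-walk from $y$ to $y''$ that is both the only one starting at $y$ and the only one ending at $y''$. Extend this partial injection to a permutation of $X_\psi$.

**Step 4: lifted copies of $F_0$ certify a view.** Let $w$ be an anchor whose chart sends it to $(x,d_0)$. Let $Q$ be the ball of radius $r$ about $x$. Any two points of $Q$ are within distance $2r$. So for $z,z'\in Q$ there is a rooted homomorphism $\varphi_{z,z'}:F_0\to G$ given by
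$$a_1\mapsto(z,d_1),\qquad a_2\mapsto(z',d_2),\qquad c\mapsto(x,\psi(c))\ \text{ for all other }c.$$
Say that $\psi$ *succeeds* at $w$ if every $\varphi_{z,z'}$ lifts. Each $\varphi_{z,z'}$ determines $\psi$. By (5), at most an $\eta$ fraction of the maps $\psi$ fail at $w$.

The walk $\varphi_{z,z'}(P_1)$ does not depend on $z'$. Let $\iota_1(z)$ be the end of its lift. Define $\iota_2(z')$ from $P_2$ in the same way. If $\psi$ succeeds, uniqueness of lifts shows that $\iota_1(z)$ and $\iota_2(z')$ are adjacent for all $z,z'\in Q$.

Hence $\iota_1(z),\iota_2(z),\iota_1(zs)$ is an $s$-walk whenever $z,zs\in Q$. Its ends lie within distance $\rho-3$ of $w$. By the chart and (6), each end starts exactly one $s$-walk and ends exactly one. Therefore
$$\iota_1(z)s=\iota_1(zs)\qquad(z,zs\in Q).$$
Since $\pi(\iota_1(z))=(z,d_1)$, the map $\iota_1$ is injective and preserves labels. So $\iota_1(x)$ has the same $r$-view in $X_\psi$ as $x$ has in $X$, and it obeys the rule.

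**Step 5: counting.** Write $y(w)=\iota_1(x)$, whether or not $\psi$ succeeds. This node is the end of the unique walk from $w$ with tags $(\beta(x),\psi(c))$, where $c$ runs along $P_1$. At each node of this walk, the tagged neighbours have distinct tags. So the walk can be retraced uniquely from $y(w)$, and $w\mapsto y(w)$ is injective on anchors.

Conversely, let $y\in X_\psi$ have no bad node within distance $\rho$. Its own chart provides the reversed walk. That walk ends at an anchor $w$ with $y(w)=y$.

By averaging, some $\psi$ fails at no more than an $\eta$ fraction of the anchors. In the one-signed case we take $\psi$ to be the identity. Put $X_H=X_\psi$. Let $C$ bound the size of balls of radius $R'=2K+|V_D|+\rho$ in $\mathcal G_\Delta$. By Step 4, at most $\eta|X_H|+Cb|V_H|$ points violate the rule.

Finally, take a node with no bad node within distance $R'$. Using the chart at each step, we can walk from it along its pendant path to a tagged node, and then along a path of $D$ to a point of $X_H$. Hence
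$$|X_H|\ge(1-Cb)|V_H|/C\ge|V_H|/(2C).$$
This proves part 2. Part 3 follows because $\psi$ is fixed in the one-signed case. ∎

### B.5 The Lower Bounds

*Proof of Theorem 4.3.* Apply Lemma B.4, with $\eta=0$, to the rule $\mathcal U$. Let the four coordinates of $\phi(H,v)$ indicate that

- $v$ is bad;
- $v$ is a point of $X_H$;
- $v$ is a point with $\mathrm{col}=1$;
- $v$ is a point with $\mathrm{col}=\mathrm{row}=1$.

These are functions of $\chi_L$, so they define one fixed $\Xi$-MPNN. Let $\mathcal K$ be the closure of $\phi(\mathcal G_\Delta)$. It is compact. It is also convex, since disjoint unions realize all rational convex combinations. Put
$$\zeta_M=\frac1\kappa\Big(0,\ 1,\ \frac1{m_M},\ \frac1{m_M^2}\Big).$$

If $M$ halts, then $\zeta_M\in\phi(\mathcal G_\Delta)$, by encoding the structure from Lemma B.2(1). Conversely, suppose that $\phi(H_\nu)\to\zeta_M$. Lemma B.4 gives $\operatorname{viol}(X_{H_\nu})\to0$ and $\theta(X_{H_\nu})\to(1/m_M,1/m_M^2)$. By Lemma B.2(2), $M$ halts. So $\zeta_M\notin\mathcal K$ whenever $M$ does not halt.

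Suppose that the theorem fails for a computable $g$. Given $M$, search for an integer $k$ and a rational 1-Lipschitz affine $f$ that satisfy $f(\zeta_M)\le-1/k$ and item 1 of the theorem. Each candidate can be checked in finite time. If $M$ does not halt, strict separation of $\zeta_M$ from $\mathcal K$ shows that the search succeeds. If $M$ halts, it cannot succeed, because a graph with embedding $\zeta_M$ would serve as $G^*$. The non-halting machines would thus be recursively enumerable, a contradiction.

Items 1 and 2 give $\operatorname{gap}_\phi(g(k))\ge2/k$. If a computable sequence $\alpha_n\to0$ bounded the gap, then $g(k)=\min\{n:\alpha_n<2/k\}$ would contradict this. ∎

*Proof of Theorem 4.4.* We may assume that $\delta$ is rational. Apply Lemma B.4 to $\mathcal T_M$ and a rational $\eta>0$. Theorem B.1 gives two facts.

- **(a)** If $M$ halts, then for every $\eta$ some graph in $\mathcal G_\Delta$ has no bad node.
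- **(b)** If $M$ does not halt, then for small enough $\eta$ there is $\lambda>0$ such that every $H\in\mathcal G_\Delta$ has at least $\lambda|V_H|$ bad nodes.

Whether a node is bad depends only on its ball of some computable radius $R$. Let $U_j$ be the set of nodes of $H$ with no bad node within distance $jR$. Let the classifier $c_{M,\eta,j}$ output $1$ exactly on $U_j$. It is a $\Xi$-MPNN with $jR$ additional layers. In case (a), it has error $1$ on some graph, for all $\eta$ and $j$.

In case (b), each node of $U_{j+1}$ has the same $R$-ball in the induced subgraph $H[U_j]$ as in $H$, so it is good in $H[U_j]$. Applying (b) to $H[U_j]$ gives $|U_{j+1}|\le(1-\lambda)|U_j|$. For large $j$, the classifier therefore has error at most $\delta$ on all of $\mathcal G_\Delta$.

Suppose that the theorem fails for $g$ and $\delta$. Given $M$, search for $(\eta,j)$ such that $c_{M,\eta,j}$ satisfies item 1. The search succeeds if $M$ does not halt. It cannot succeed if $M$ halts, since item 2 would then hold as well. This again enumerates the non-halting machines, a contradiction.

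In the one-signed case, use instead the fixed encoding of $\mathcal U$, whose degree bound depends only on $\Xi$. Put $m=m_M$. Declare a point $y\in X_H$ bad also when it fails the following check: for some translate of the grid of period $m$ and all $0\le i,j<m$, every concatenation of $i$ $\mathsf h$-walks and $j$ $\mathsf v$-walks from $y$ ends at a node with the marks of position $(i,j)$. This check is a computable function of $\chi_{L+4m}$, and (a) still holds.

If the fraction of bad nodes tends to zero, the decoded permutations follow these walks at all but a vanishing fraction of points. Averaging over $(i,j)$ gives $\theta(X_H)\to(1/m,1/m^2)$. So Lemmas B.4(2) and B.2(2) give (b), and the rest of the proof is unchanged. ∎

*Proof of Corollary 5.1.* Item 2 implies item 1 because tree counts are functions of 1-WL colours. It implies item 3 by Theorem 4.2, applied to the indicator that the two classifiers disagree. Item 3 implies item 2 by Theorem 4.4 with $\delta=1/4$.

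It remains to show that item 1 fails for a cyclic feature $\xi$. Define $\rho$ and $\mathcal S$ as in Lemma B.4, and take $F_0$ and $D$ from Lemma B.3. Form $G$ by replacing each node of $D$ with $\rho$ twins, and let $v$ be a twin of the root. Let $H$ be a finite cover of $G$ with girth greater than $\rho$, which exists because free groups are residually finite. A node $w$ over $v$ has the same 1-WL colours as $v$.

Each rooted homomorphism $F_0\to D$ is the projection of an injective rooted homomorphism to $(G,v)$. The latter cannot lift to $H$, since its lift would contain a short cycle. Hence $\operatorname{miss}(F_0)\ge\hom(F_0,D)$, while $\operatorname{miss}(F)\le\rho^\rho\hom(F,D)$ for all $F\in\mathcal S$. For small enough $\epsilon$ in Lemma B.3,
$$\xi(G,v)-\xi(H,w)=\sum_{F\in\mathcal S}c_F\operatorname{miss}(F)\ne0.$$
So $\xi$ distinguishes two rooted graphs that 1-WL does not. ∎
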